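# HOW MANY TWINS ARE NEEDED? DECONVOLUTION OF A DENSITY WITH A SHARP ONSET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable is measured once on $n$ subjects and twice on $M$ others. The additive noise is symmetric, with an unknown nonvanishing characteristic function. The usual estimators divide by an estimate of this function and need many pairs when the target is rough. We show that the cost of the unknown noise falls to $1/M$ when the target has a *sharp onset*: it is carried by a half-line and, once the endpoint is moved to the origin, its Fourier transform has size $|z|^{-\beta}$ at infinity in the upper half-plane. For ordinary smooth noise of order $\alpha>1/2$ and $\beta\ge1$, the minimax integrated squared risk is of order $(n+M)^{-(2\beta-1)/(2\alpha+2\beta)}+M^{-1}$, up to a factor $\log^2M$ when $\beta\in\{5/2,9/2,\dots\}$. The first term is the known-noise rate. Under a moment condition of order $1/2$, a least squares estimator satisfies a corresponding oracle inequality, with logarithmic losses, for noise of any smoothness. It uses neither the endpoint nor any smoothness index. If the decay is imposed on the real axis only, the pairs can cost polynomially more than $1/M$, whatever $n$.

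**Keywords.** Deconvolution; Replicate observations; Phase function; Minimax risk; Oracle inequality; Dating of pregnancy

## 1. Introduction

The day on which a spontaneous pregnancy begins is inferred from an ultrasound measurement, with an error of unknown law. Comte, Samson and Stirnemann [2014], hereafter CSS, learn this law from twins, who share their date of conception. Their data contain 1378 singletons but only 86 pairs, and they stress that replicates are usually scarce. This raises the question of how many pairs are needed to make full use of the singletons.

Their model consists of the observations
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
$$Y_{n+j,k}=X_{n+j}+\varepsilon_{n+j,k},\qquad j=1,\dots,M,\quad k=1,2.\tag{2}$$
All variables on the right are independent, the $X$'s have density $f$, and the errors share a symmetric law. Put $N=n+M$. Suppose that the characteristic functions of $X$ and $\varepsilon$ decay like $|u|^{-\beta}$ and $|u|^{-\alpha}$, with $1/2<\beta<2\alpha+1/2$. Proposition 1 of CSS then gives the rate
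$$N^{-\frac{2\beta-1}{2\alpha+2\beta}}+M^{-\frac{2\beta-1}{4\alpha}}.\tag{3}$$
The second term arises because differences of twins resolve the noise only up to the frequency $M^{1/(4\alpha)}$. Whatever the singletons say at higher frequencies is discarded.

Similar costs appear throughout the literature. Relative to the known-noise theory of Fan [1991], even a sample of pure noise of size $M$ costs more than $1/M$ for rough targets (Neumann [1997], Johannes [2009]). For fully replicated data, Delaigle et al. [2008] reach the known-noise pointwise rate when $\beta>\alpha+1/2$, and state that it cannot be reached on their class when $\beta<\alpha$. Kappus and Mabon [2014] select the cut-off from the data, and Li and Vuong [1998] and Comte and Kappus [2015] remove the symmetry. Meister [2007] and Capitao-Miniconi et al. [2024] use a compact support to dispense with high-frequency knowledge of the noise, at logarithmic rates.

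Another line of work starts from the fact that symmetric noise does not alter the phase of a characteristic function. Delaigle and Hall [2016] use it to deconvolve without replicates, under an indecomposability assumption on $X$. Nghiem and Potgieter [2018] extend their method and use replicates to estimate error variances. Florens et al. [2020] treat one-sided targets through Laguerre approximations. That phase and support together constrain the modulus is also classical in signal processing (Hayes et al. [1980]).

We combine the two sources of information, without assuming that the phase identifies $f$. For a sharp onset, the singletons determine $f$ up to a part that is stably fixed by a *bounded* band of frequencies. The pairs are needed on that band only, and (3) becomes
$$N^{-\frac{2\beta-1}{2\alpha+2\beta}}+\frac1M,\tag{4}$$
with a logarithmic loss for $\beta\in\{5/2,9/2,\dots\}$. Both terms are unavoidable when $\alpha>1/2$ and $\beta\ge1$. For Laplace noise and a linear onset ($\alpha=\beta=2$), about $N^{3/8}$ pairs are thus necessary and sufficient for the known-noise rate, whereas (3) asks for a fixed fraction of the sample.

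The analysis behind Proposition 1 and Lemma 1 below comes from the classical index theory of the Riemann–Hilbert problem and of Toeplitz operators (Gakhov [1966], Böttcher and Silbermann [2006]). We prove directly the versions that we need. To our knowledge, the estimator and the two-sample rate (4) are new.

Section 2 presents the assumptions and the estimator. Section 3 gives the upper bounds and Section 4 the lower bounds. Proofs are gathered in the appendix.

## 2. Model and estimator

Write $t^*(u)=\int e^{iux}t(x)dx$, $\|t\|^2=\int t^2$, and $\star$ for convolution. Let $\mathbb L^2_s$ be the space of real square integrable functions vanishing on $(-\infty,s)$, for $s\in[-\infty,+\infty]$. For real $t$ we have $\pi\|t\|^2=\int_0^\infty|t^*|^2$. The characteristic functions of $X$, $\varepsilon$ and $Y$ are denoted by $F=f^*$, $g$ and $\psi=Fg$. Throughout, $n\ge0$ and $M\ge2$, and the constants $c,C$ do not depend on $n$ or $M$.

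### 2.1. Assumptions

We keep the standing assumption of CSS.

**Assumption (A1).** The noise is symmetric and $g$ has no real zero. Thus $g>0$.

Let $\beta>1/2$ and $K\ge1$.

**Assumption (A2).** There is $\theta\in\mathbb R$ such that $f$ vanishes on $(-\infty,\theta)$ and
$$K^{-1}\le|z|^\beta\,|e^{-i\theta z}F(z)|\le K\qquad\text{whenever }\operatorname{Im}z\ge0,\ |z|\ge K.$$

We call $\mathcal O(\beta,K)$ the class of these densities. The endpoint $\theta$ is unknown, and nothing is required for $|z|<K$.

There is a simple sufficient condition. Suppose that $f$ vanishes left of $\theta$ and that $(1-iu)^\beta e^{-i\theta u}F(u)$ has a nonzero limit as $|u|\to\infty$ on $\mathbb R$. By the Phragmén–Lindelöf principle, this function is bounded in the upper half-plane. It is therefore the Poisson integral of its boundary values and has the same limit there. Hence (A2) holds, for some $K$, for:

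- densities that are absolutely continuous on $[\theta,\infty)$, with integrable derivative and $f(\theta)>0$ (here $\beta=1$);
- finite mixtures of Gamma densities whose smallest shape parameter is $\beta>1/2$;
- Beta$(p,q)$ densities with $1/2<p<q$ (here $\beta=p$);
- convolutions of the above.

This covers the Gamma mixture simulated by CSS ($\beta=5$) and the Gamma law with which they mimic their pregnancy data ($\beta=16$). It does not cover their symmetric examples.

For comparison, let $\mathcal G(\beta,K)$ be the class of densities on $[0,\infty)$ with
$$K^{-1}\le(1+|u|)^\beta|F(u)|\le K\qquad\text{for all real }u.$$

### 2.2. What the singletons determine

Let $f\in\mathcal G(\beta,K)$ and let $\theta$ be the left end of its support. Any density in $\mathbb L^2_\theta$ that produces the same law of $Y$, with some noise satisfying (A1), belongs to
$$\mathcal V(f)=\{t\in\mathbb L^2_\theta:\ t^*/F\text{ is real a.e.}\}.$$

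**Proposition 1.** *Let $f\in\mathcal G(\beta,K)$, and let $\nu\le\infty$ be the number of zeros of $F$ in the upper half-plane, counted with multiplicity. Then*
$$\dim\mathcal V(f)=\nu+\lceil(2\beta-1)/4\rceil .$$
*This dimension is finite if and only if $f\in\mathcal O(\beta,K')$ for some $K'$.*

Within $\mathcal G$, Assumption (A2) thus says exactly that the phase and the endpoint leave finitely many numbers undetermined. For a Gamma law of shape 16, seven remain once the total mass is fixed.

### 2.3. The estimator

We use the same two statistics as CSS:
$$\hat\psi(u)=\frac1N\Big(\sum_{j=1}^ne^{iuY_j}+\sum_{j=1}^Me^{iuY_{n+j,1}}\Big),\qquad \hat d(u)=\frac1M\sum_{j=1}^M\cos\big(u(Y_{n+j,1}-Y_{n+j,2})\big).$$
They are unbiased for $\psi$ and $g^2$, with variances at most $1/N$ and $1/M$. Put $\hat g=\max(\hat d,0)^{1/2}$ and $\tau=6\sqrt{\log N/N}$, and define
$$\gamma_1(t)=\int_0^N\frac{\big(\operatorname{Im}(t^*\overline{\hat\psi})\big)^2+\tau^2|t^*|^2}{|\hat\psi|^2+\tau^2}\,du+\int_N^\infty|t^*|^2du,$$
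$$\gamma_2(t)=\int_0^\infty\hat g^2\,|\hat g\,t^*-\hat\psi|^2\,\frac{du}{1+u^2}.$$
The contrast $\gamma_1$ matches the phase of $t^*$ to that of $\hat\psi$ where $\hat\psi$ is significant, and shrinks $t^*$ elsewhere. The contrast $\gamma_2$ brings in the differences of twins. The quadratic part of $\gamma=\gamma_1+\gamma_2$ is
$$\gamma_0(t)=\gamma_1(t)+\int_0^\infty\hat g^4|t^*|^2\frac{du}{1+u^2}.$$

Given $L\ge1$, we minimize $\gamma$ on the largest half-line where the problem is well conditioned:
$$\hat\theta=\inf\big\{s:\ \|t\|^2\le L\gamma_0(t)\text{ for all }t\in\mathbb L^2_s\big\},\qquad \hat f=\operatorname*{argmin}_{t\in\mathbb L^2_{\hat\theta}}\gamma(t).\tag{5}$$
By density and continuity, the inequality in (5) also holds on $\mathbb L^2_{\hat\theta}$. Hence $\hat f$ exists and is unique.

## 3. Upper bound of the $\mathbb L^2$ risk

### 3.1. General MISE bound

Call $\beta$ *critical* if $\beta\in\{5/2,9/2,13/2,\dots\}$. Put $w(u)=\log^{-2}(e+u)$ for critical $\beta$, and $w\equiv1$ otherwise. The upper bounds rest on the following inequality.

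**Lemma 1.** *There exist $\ell>K$ and $C$, depending only on $\beta$ and $K$, such that for every $f\in\mathcal O(\beta,K)$ with endpoint $\theta$ and every $t\in\mathbb L^2_\theta$,*
$$\int_0^\infty|t^*|^2w\le C\left(\int_0^\ell|t^*|^2+\int_\ell^\infty\frac{\big(\operatorname{Im}(t^*\bar F)\big)^2}{|F|^2}\right).$$

Beyond the fixed frequency $\ell$, only the phase has to be controlled.

**Theorem 1.** *Assume (A1), (A2) and $\mathbb E|X|^{1/2}+\mathbb E|\varepsilon|^{1/2}\le\mu$. Let $0<g_\ell\le\min_{[0,\ell]}g$. There exist $L_0\ge1$ and $C$, depending only on $\beta,K,\mu,g_\ell$, such that for $L\ge L_0/w(N)$ the estimator (5) satisfies*
$$\mathbb E\|\hat f-f\|^2\le CL\left(\int_0^\infty\min\Big\{|F(u)|^2,\frac{\log N}{Ng^2(u)}\Big\}du+\frac1M\right).\tag{6}$$

For every cut-off $m$, the integral in (6) is at most
$$\int_m^\infty|F|^2+\frac{\log N}N\int_0^mg^{-2}.$$
This is the usual known-noise bound for a sample of size $N/\log N$. The decay of $g$ plays no part in the last term of (6).

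For noncritical $\beta$, a large constant $L$ suffices. One may also let $L$ tend to infinity arbitrarily slowly. The procedure then uses no knowledge of $\theta$, $\beta$, $K$ or $g$, and (6) holds for all large $N$.

**Remark 1.** If $\hat\psi$ is computed from the singletons alone, the pairs enter only through their differences. For $n\ge M$, the same proof gives (6) with $n$ in place of $N$, whatever the law of $X$ among twins.

### 3.2. Resulting rates

In the two examples below, we work under the assumptions of Theorem 1, with noncritical $\beta$ and a fixed $L\ge L_0$.

**Example 1.** If $g(u)\ge c(1+|u|)^{-\alpha}$, the risk is at most $C\{(\log N/N)^{(2\beta-1)/(2\alpha+2\beta)}+1/M\}$.

**Example 2.** If $g(u)\ge c\exp(-b|u|^r)$, the cut-off $m=(\log N/(4b))^{1/r}$ gives the bound $C\{(\log N)^{-(2\beta-1)/r}+1/M\}$. For Gaussian noise, $(\log N)^{\beta-1/2}$ pairs therefore yield the rate $(\log N)^{-(\beta-1/2)}$. The bound of CSS reaches this rate only if $M$ is at least a power of $N$.

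We now remove the logarithm from Example 1 and allow more smoothness away from the onset. For $a>\beta-1/2$, let $\mathcal O_a(\beta,K)$ consist of the $f\in\mathcal O(\beta,K)$ with $\theta=0$ for which there are complex numbers $c_k$, with $|c_k|\le K$, such that
$$\int_v^\infty\Big|F(u)-\sum_{k=0}^{\lceil a\rceil}c_ku^{-\beta-k}\Big|^2du\le Kv^{-2a},\qquad v\ge1.\tag{7}$$
For $\beta=1$ and integer $a$, integration by parts gives (7) on Sobolev balls of order $a$ on the half-line.

From now on $\mathcal F$ denotes one of two classes:

- $\mathcal O(\beta,K)$, with unknown endpoint, in which case we set $a=\beta-1/2$;
- $\mathcal O_a(\beta,K)$, with known endpoint and $a>\beta-1/2$.

Let $\mathcal N(\alpha,K)$ be the set of symmetric noise densities with $K^{-1}\le(1+|u|)^\alpha g(u)\le K$, and put
$$R_{n,M}(\mathcal F)=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ f_\varepsilon\in\mathcal N(\alpha,K)}\mathbb E\|\tilde f-f\|^2 .$$
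The infimum is over all estimators based on (1) and (2).

**Theorem 2.** *For all $\alpha>0$ and noncritical $\beta>1/2$,*
$$R_{n,M}(\mathcal F)\le C\Big(N^{-\frac{2a}{2a+2\alpha+1}}+\frac1M\Big).$$
*For critical $\beta$, the bound holds with $C\log^2M$ in place of $C$.*

No relation between $a$ and $\alpha$ is required. In particular, the condition $a\ge\alpha-1/2$, under which CSS recover the known-noise rate for $M\ge n$, is not needed on these classes when $\beta$ is noncritical.

## 4. Lower bounds

**Theorem 3.** *Let $\alpha>1/2$ and $a\ge1/2$, and let $K$ be large enough in terms of $\alpha,\beta,a$. Then*
$$R_{n,M}(\mathcal F)\ge c\Big(N^{-\frac{2a}{2a+2\alpha+1}}+\frac1M\Big).$$
*The first term remains if the noise law is given and all subjects are replicated. The second remains if the law of $Y$ is given.*

Under these conditions and for noncritical $\beta$, the known-noise rate is therefore attainable **if and only if $M$ is at least of order $N^{2a/(2a+2\alpha+1)}$**.

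The next result shows that the gain comes from the half-plane condition in (A2). Positivity of $X$ and the decay of $F$ on the real axis are not enough.

**Theorem 4.** *Let $\alpha,\beta\ge1$, and let $K$ be large enough in terms of $\alpha,\beta$. Then*
$$R_{n,M}\big(\mathcal G(\beta,K)\big)\ge c\Big(N^{-\frac{2\beta-1}{2\alpha+2\beta}}+M^{-\frac{2\beta-1}{2\alpha+2\min(\alpha,\beta)}}\Big).$$

For $1\le\alpha\le\beta<2\alpha+1/2$, this matches (3). The CSS estimator is then rate optimal on $\mathcal G$, while the optimal rate on $\mathcal O$ is (4), up to the logarithm at critical orders.

## 5. Concluding remarks

For a sharp onset, the two samples have different roles. The singletons carry the nonparametric part of the problem, and the twins calibrate a fixed band of frequencies.

The results have several limits:

- Assumption (A2) is a modelling assumption that the singletons cannot verify. In the proof of Theorem 4, they have the same law as under a shifted Gamma target.
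- The constants can be large when $\beta$ or $K$ is large, and we make no numerical claim about a sample of 86 pairs.
- The estimator behind Theorem 2 depends on the class, unlike (5).
- We do not know whether the logarithmic factor at critical orders is necessary.

## 6. Appendix: Proofs

We use standard facts on the Hardy spaces $H^p$ of the upper half-plane (Garnett [2007], Chapter II). Call $G$ *Hermitian* if $G(-\bar z)=\overline{G(z)}$. By the Paley–Wiener theorem, the transforms of the elements of $\mathbb L^2_0$ are exactly the Hermitian elements of $H^2$.

### 6.1. Proof of Proposition 1

Translate so that $\theta=0$. The function $Q=(1-iz)^\beta F$ belongs to $H^\infty$ by the Phragmén–Lindelöf principle. It is continuous up to $\mathbb R$ and bounded away from zero on $\mathbb R$. Its inner factor therefore has no singular mass on $\mathbb R$, and its zeros can accumulate only at infinity. It has no factor $e^{i\delta z}$ with $\delta>0$, because $0$ is the left end of the support.

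Hence $Q=BW$, where $B$ is a Blaschke product and $W,1/W\in H^\infty$. Assumption (A2) holds for some $K'$ exactly when $|B|$ is bounded below near infinity, that is, when $\nu<\infty$.

Since $F(iy)>0$, the zeros $z_k$ come in pairs $\{z_k,-\bar z_k\}$. Each pair gives an element of $\mathcal V(f)$ with transform $F(z)/\{(z^2-z_k^2)(z^2-\bar z_k^2)\}$. Distinct pairs give linearly independent elements. This settles the case $\nu=\infty$.

If $\nu<\infty$, let $q(z)=\prod_k(z-z_k)(z-\bar z_k)$, an even real polynomial of degree $2\nu$. For $t\in\mathcal V(f)$, put $P=qt^*/F$. Then $(1-iz)^{-2\nu-\beta}P\in H^2$, and $P$ is real and even on $\mathbb R$. By reflection, $P$ is entire, and
$$|P(z)|\le C(1+|z|)^{2\nu+\beta}|\operatorname{Im}z|^{-1/2}.$$
Averaging over unit discs shows that $P$ has polynomial growth. It is thus an even real polynomial. Conversely, for such a polynomial, $PF/q\in H^2$ if and only if $\deg P<2\nu+\beta-1/2$. Counting the admissible even degrees gives the formula. □

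### 6.2. Proof of Lemma 1

Translating $f$ and $t$ together, we may take $\theta=0$. Put $\zeta=e^{i\pi\beta/2}$.

*Step 1: constant phase.* We show that every Hermitian $G\in H^2$ satisfies
$$\int_0^\infty|G|^2w\le C\Big(\int_0^1|G|^2+\int_0^\infty\big(\operatorname{Im}(G\bar\zeta)\big)^2\Big).\tag{8}$$
For $U\in H^1$ we have
$$\int_0^\infty U(u)\,du=i\int_0^\infty U(iv)\,dv.\tag{9}$$
Indeed, both sides are continuous on $H^1$, because length on the imaginary axis is a Carleson measure. By Cauchy's theorem, they agree on the dense set of functions that are continuous up to $\mathbb R$ and $O(|z|^{-2})$.

Since $G(iv)$ is real, (9) gives $\int_0^\infty G^2=iJ$ with $0\le J\le\int_0^\infty|G|^2$. Therefore
$$2\int_0^\infty\big(\operatorname{Im}(G\bar\zeta)\big)^2=\int_0^\infty|G|^2-J\sin(\pi\beta)\ge\big(1-(\sin\pi\beta)_+\big)\int_0^\infty|G|^2 .$$
This proves (8) for noncritical $\beta$.

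For critical $\beta$ we have $\zeta^2=i$. The function $H(z)=1/\log(2-iz)$ is bounded, analytic and Hermitian. On $(0,\infty)$, write $G\bar\zeta=x+iy$ and $H=p+iq$. Then $q\ge0$. On $[1,\infty)$ we have $q\asymp w$ and $p^2\le Cq$. Taking real parts in (9) with $U=G^2H$ gives
$$\int_0^\infty qx^2=\int_0^\infty qy^2-2\int_0^\infty pxy .$$
Bound $2|pxy|$ by $qx^2/2+Cy^2$ on $[1,\infty)$ and by $C|G|^2$ on $[0,1]$. This yields (8).

*Step 2: factorization.* Let $Q=(1-iz)^\beta F$. By (A2) and $|F|\le1$, there is $A=A(\beta,K)\ge1$ with $|Q|\le A$ in the closed upper half-plane, and $|Q|\ge1/A$ there when $|z|\ge K$.

Let $W$ be the outer function with $W(i)>0$ whose boundary modulus is $|Q|$ for $|u|\ge K$ and $1$ for $|u|<K$. It is Hermitian, and $1/A\le|W|\le A$.

On $\{|z|>K,\ \operatorname{Im}z>0\}$, the function $S=Q/W$ satisfies $A^{-2}\le|S|\le A^2$. Moreover $|S|$ tends to $1$ at each real point with $|u|>K$, because $\log|W|$ is the Poisson integral of a bounded function that is continuous at such points. By reflection, $S$ extends analytically to $\{|z|>K\}$, with $|S|\le A^2$.

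The singularity at infinity is removable. We have $S(\infty)=1$, since $S(iv)>0$ and $|S(u)|=1$. Schwarz's lemma then gives $|S(u)-1|\le(1+A^2)K/u$ for $u>K$. As $F=WS(1-iu)^{-\beta}$, we obtain
$$\frac F{|F|}=\frac W{|W|}\,\zeta\,\chi,\qquad|\chi|=1,\qquad|\chi(u)-1|\le\frac Cu\quad(u>K).$$

*Step 3: conclusion.* Apply (8) to $G=t^*/W$. For $u>K$ we have $G\bar\zeta=\chi\,t^*\bar F/(|F||W|)$. Hence
$$|\operatorname{Im}(G\bar\zeta)|\le A\,\frac{|\operatorname{Im}(t^*\bar F)|}{|F|}+\frac Cu|G|.$$
For any $\ell>K$ this gives, with $C_1=C_1(\beta,K)$,
$$\int_0^\infty|G|^2w\le C_1\Big(\int_0^\ell|G|^2+\int_\ell^\infty\frac{(\operatorname{Im}(t^*\bar F))^2}{|F|^2}+\int_\ell^\infty\frac{|G|^2}{u^2}\Big).$$
Choose $\ell$ such that $C_1u^{-2}\le w(u)/2$ for $u\ge\ell$, and absorb the last term on the left. Since $|G|\asymp|t^*|$, the lemma follows. □

### 6.3. Proof of Theorem 1

*A deterministic bound.* For $t\in\mathbb L^2_{\hat\theta}$, the normal equations give $\gamma(t)=\gamma(\hat f)+\gamma_0(t-\hat f)$. Hence
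$$\|t-\hat f\|^2\le L\gamma(t),\qquad t\in\mathbb L^2_{\hat\theta}.\tag{10}$$
Taking $t=0$ shows that $\|\hat f\|^2\le\pi L/2$ always.

*A likely event.* Consider $k$ i.i.d. variables $Z_j$ with $\mathbb E|Z_1|^{1/2}\le2\mu$, where $k\ge\max(6,2\mu)$. At a given point, Hoeffding's inequality shows that their empirical characteristic function has error above $5\sqrt{\log k/k}$ with probability at most $4k^{-6}$. Apply this on a grid of $[0,k]$ with step $k^{-4}$.

Between grid points, use $|e^{iuy}-e^{ivy}|\le(2|u-v||y|)^{1/2}$. By Markov's inequality, $k^{-1}\sum|Z_j|^{1/2}\le k$ except with probability $2\mu/k$, and the interpolation error is then at most $3/k$. The error is thus at most $6\sqrt{\log k/k}$ on all of $[0,k]$, except with probability $(8+2\mu)/k$.

Apply this to $\hat\psi$ and to $\hat d$. The event
$$\Omega=\Big\{\sup_{[0,N]}|\hat\psi-\psi|\le\tau\Big\}\cap\Big\{\min_{[0,\ell]}\hat g^2\ge g_\ell^2/2\Big\}$$
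satisfies $\mathbb P(\Omega^c)\le C/M$ for large $M$, and hence for all $M$ after enlarging $C$. Since $\|f\|\le C$, the complement $\Omega^c$ contributes at most $CL/M$ to the risk.

*On $\Omega$, we have $\hat\theta\le\theta$.* Let $t\in\mathbb L^2_\theta$. For $u\ge\ell$, put
$$y=\operatorname{Im}(t^*\bar F)/|F|=\operatorname{Im}(t^*\bar\psi)/|\psi|.$$
Then $|y|\le|t^*|$. For $\ell\le u\le N$ we also have $|y||\psi|\le|\operatorname{Im}(t^*\overline{\hat\psi})|+\tau|t^*|$, so that
$$y^2(|\hat\psi|^2+\tau^2)\le y^2(2|\psi|^2+3\tau^2)\le7\Big\{\big(\operatorname{Im}(t^*\overline{\hat\psi})\big)^2+\tau^2|t^*|^2\Big\}.$$
Thus $\int_\ell^\infty y^2\le7\gamma_1(t)$. In addition, $\int_0^\ell|t^*|^2\le4(1+\ell^2)g_\ell^{-4}\gamma_0(t)$.

Lemma 1 now gives $\int_0^\infty|t^*|^2w\le C\gamma_0(t)$. Together with $\int_N^\infty|t^*|^2\le\gamma_0(t)$, this yields $\|t\|^2\le L_0\gamma_0(t)/w(N)$ for a suitable $L_0$. Hence $\hat\theta\le\theta$, and (10) applies to $t=f$.

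*The contrast at $f$.* Since $F\bar\psi$ is real, on $\Omega$ and for $u\le N$ we have
$$|\operatorname{Im}(F\overline{\hat\psi})|\le\tau|F|,\qquad|\psi|^2\le2(|\hat\psi|^2+\tau^2).$$
The integrand of $\gamma_1(f)$ on $[0,N]$ is therefore at most $4\min(|F|^2,\tau^2/g^2)$. For $u>N$ we have $|F|^2\le K^2/N$, so $|F|^2\le C\min(|F|^2,\tau^2/g^2)$ there too.

Finally, $\hat g|\hat g-g|\le|\hat g^2-g^2|\le|\hat d-g^2|$. It follows that
$$\hat g\,|\hat gF-\hat\psi|\le|\hat d-g^2|+|\hat\psi-\psi|,$$
whence $\mathbb E\gamma_2(f)\le2\pi/M$. Inserting these bounds in (10) proves (6). □

### 6.4. Proof of Theorem 2

Let $m=2\ell N^{1/(2a+2\alpha+1)}$ and
$$D(t)=\int_0^\ell|\hat gt^*-\hat\psi|^2du+\int_\ell^m\big(\operatorname{Im}(t^*\overline{\hat\psi})\big)^2u^{2\alpha+2\beta}du .$$
This functional is continuous on $\mathbb L^2$. Fix a sequence in $\mathcal F$ that is dense for the $\mathbb L^2$ norm. Let $\tilde f$ be its first element with $D(\tilde f)\le\inf_{\mathcal F}D+1/M$, and write $\tilde F=\tilde f^*$. Put
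$$V=\frac1M+\int_0^\ell\big(|\hat g-g|^2+|\hat\psi-\psi|^2\big)+\int_\ell^mu^{2\alpha}|\hat\psi-\psi|^2 .$$
Since $|\hat g-g|\le|\hat d-g^2|/g$, we have $\mathbb EV\le C(1/M+m^{2\alpha+1}/N)$. Also $D(f)\le CV$, so $D(\tilde f)\le CV$.

Let $\eta(u)=u^\beta\operatorname{Im}(\tilde F\bar F)(u)$. On $[0,\ell]$,
$$g|\tilde F-F|\le|\hat g\tilde F-\hat\psi|+|\hat g-g|+|\hat\psi-\psi|.$$
On $[\ell,m]$, the bounds $g\ge cu^{-\alpha}$ and $|\tilde F|\le Ku^{-\beta}$ give
$$c|\eta|\le u^{\alpha+\beta}|\operatorname{Im}(\tilde F\bar\psi)|\le u^{\alpha+\beta}|\operatorname{Im}(\tilde F\overline{\hat\psi})|+Ku^\alpha|\hat\psi-\psi|.$$
Consequently
$$\int_0^\ell|\tilde F-F|^2+\int_\ell^m\eta^2\le CV.\tag{11}$$

We next claim that
$$\int_m^\infty\eta^2\le C\int_{m/2}^m\eta^2+Cm^{-2a}.\tag{12}$$
For $\mathcal F=\mathcal O(\beta,K)$, this follows from $|\eta|\le K^2u^{-\beta}$.

For $\mathcal F=\mathcal O_a(\beta,K)$, write $F=p+r$ and $\tilde F=\tilde p+\tilde r$, where $p$ and $\tilde p$ are the finite sums in (7). We have $\tilde F\bar F-\tilde p\bar p=\tilde r\bar F+\tilde p\bar r$. Hence, with $\eta_0=u^\beta\operatorname{Im}(\tilde p\bar p)$,
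$$|\eta-\eta_0|\le C(|r|+|\tilde r|)\qquad\text{on }[\ell,\infty).$$
The function $\eta_0$ lies in the span of the $u^{-\beta-k}$, $0\le k\le2\lceil a\rceil$. This space is finite-dimensional and invariant under dilations. Equivalence of norms therefore gives $\int_m^\infty\eta_0^2\le C\int_{m/2}^m\eta_0^2$, with $C$ independent of $m$. Together with (7), this proves (12).

Apply Lemma 1 to $t=\tilde f-f$, taking as reference whichever of $f,\tilde f$ has the smaller endpoint. In either case the last integrand of the lemma is at most $K^2\eta^2$. By (11) and (12),
$$\mathbb E\int_0^\infty|\tilde F-F|^2w\le C\Big(\frac1M+\frac{m^{2\alpha+1}}N+m^{-2a}\Big).$$
This is the result for noncritical $\beta$. For critical $\beta$, the frequencies above $M^{1/(2\beta-1)}$ contribute at most $C/M$ to $\|\tilde f-f\|^2$, and $1/w\le C\log^2M$ below that frequency. □

### 6.5. Tools for the lower bounds

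We use Assouad's lemma in the following form (Tsybakov [2009], Theorem 2.12). Let parameters be indexed by $\omega\in\{0,1\}^m$. Suppose that the Kullback divergence between the data laws of neighbouring indices is at most $1$, and that $\|f_\omega-f_{\omega'}\|^2$ is at least $\delta$ times the Hamming distance. Then the minimax risk is at least $cm\delta$.

**Lemma 2.** *Let $\alpha,\beta>1/2$. Consider two parameters $(F_1,g_1)$ and $(F_2,g_2)$ such that, for $k=1,2$:*

- *the noise density is at least $c/(1+x^2)$;*
- *$F_k$ is $C^2$, with $|F_k^{(i)}|\le C(1+|u|)^{-\beta}$ for $i\le2$;*
- *$g_k$ is Lipschitz, with $|g_k^{(i)}|\le C(1+|u|)^{-\alpha}$ a.e. for $i\le1$.*

*Then the Kullback divergence between the laws of one pair is at most*
$$C'\sum_{i\le2}\int\frac{|(F_1-F_2)^{(i)}|^2}{(1+|u|)^{2\alpha}}du+C'\sum_{i\le1}\int\frac{|(g_1-g_2)^{(i)}|^2}{(1+|u|)^{2\min(\alpha,\beta)}}du .$$

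*Proof.* The second moment of $X$ is bounded, so a fixed interval carries half of its mass. Both pair densities are therefore at least $c'(1+y_1^2)^{-1}(1+y_2^2)^{-1}$.

Bound the Kullback divergence by the $\chi^2$ divergence and apply Plancherel's identity. This gives the bound $C\sum_{i,j\le1}\iint|\partial_s^i\partial_v^j\Delta|^2$, where
$$\begin{aligned}\Delta(s,v)={}&(F_1-F_2)(s+v)\,g_1(s)g_1(v)+F_2(s+v)\,(g_1-g_2)(s)\,g_1(v)\\&+F_2(s+v)\,g_2(s)\,(g_1-g_2)(v).\end{aligned}$$
Conclude with Leibniz's rule and the inequality
$$\int(1+|v|)^{-2p}(1+|u-v|)^{-2q}dv\le C(1+|u|)^{-2\min(p,q)},\qquad p,q>1/2.\qquad\square$$

Let $\varphi_\beta(x)=x^{\beta-1}e^{-x}\mathbf 1_{x>0}/\Gamma(\beta)$, so that $\varphi_\beta^*=(1-iu)^{-\beta}$. Let
$$g_0(u)=\tfrac12(1+u^2)^{-\alpha/2}+\tfrac12e^{-|u|}.$$
This is the characteristic function of a symmetric density that is at least $1/\{2\pi(1+x^2)\}$. Fourier inversion gives the following fact.

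**(P)** Let $r$ be real, even and $C^1$, with $r'$ absolutely continuous and $r(0)=0$. If $\int(|r|+|r''|)\le1/2$, then $g_0+r$ is the characteristic function of a symmetric density that is at least $1/\{4\pi(1+x^2)\}$.

Let $h$ be an even $C^\infty$ density, positive exactly on $(-1,1)$, with $h^*(2\pi j)=0$ for all integers $j\ne0$. It is obtained by smoothing $\mathbf 1_{[-1/2,1/2]}$. For a fixed integer $T$ and $m<j\le2m$, put
$$u_j=2\pi Tj,\qquad h_j(x)=2h(x)\cos(u_jx),\qquad b_j=h_j^*,\qquad B_\omega=\sum_j\omega_jb_j .$$
The $b_j$ are real and even, and vanish at $0$. Since $h^*$ is a Schwartz function, for each $\sigma\in\mathbb R$ and $i\le2$,
$$(1+|u|)^\sigma|b_j^{(i)}(u)|\le C_\sigma m^\sigma\big(1+\big||u|-u_j\big|\big)^{-2}.\tag{13}$$
In particular, $(1+|u|)^\sigma|B_\omega^{(i)}|$ has supremum at most $Cm^\sigma$ and integral at most $Cm^{\sigma+1}$.

We have $h^*\ge\cos1>1/2$ on $[-1,1]$. We may therefore fix $T$ so large that
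$$|B_\omega-B_{\omega'}|\ge1/4\ \text{ on }[u_j-1,u_j+1]\quad\text{whenever }\omega_j\ne\omega'_j.\tag{14}$$
Below, $\lambda>0$ is a sufficiently small constant.

### 6.6. Proof of Theorem 3

*The term in $N$.* Fix the noise $g_0$ and put
$$f_\omega(x)=\varphi_\beta(x)+\lambda m^{-a-1/2}\sum_j\omega_jh_j(x-2).$$
The perturbation has integral zero, is supported in $[1,3]$, and is bounded by $C\lambda m^{1/2-a}\le C\lambda$. So $f_\omega$ is a density. Moreover
$$(1-iz)^\beta F_\omega(z)=1+\lambda m^{-a-1/2}(1-iz)^\beta e^{2iz}B_\omega(z).$$
The last term belongs to $H^\infty$. By (13), it is at most $C\lambda m^{\beta-a-1/2}\le C\lambda$ on $\mathbb R$, and hence in the half-plane. This gives (A2) with $\theta=0$, and also $f_\omega\in\mathcal G(\beta,K)$. Condition (7) follows from the expansion of $(1-iu)^{-\beta}$ at infinity and from $\int|u|^{2a}B_\omega^2\le Cm^{2a+1}$.

A singleton is a function of a pair, so we may suppose that $N$ pairs are observed. By Lemma 2 and (13), neighbouring indices have divergence at most $CN\lambda^2m^{-2a-2\alpha-1}$. This is at most $1$ for $m=\lceil N^{1/(2a+2\alpha+1)}\rceil$. By (14), we may take $\delta=c\lambda^2m^{-2a-1}$. Assouad's lemma gives the bound $cm^{-2a}$.

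*The term in $M$.* Let $\varphi=\varphi_{\beta+4}$. For $0\le b\le\kappa$, put
$$f_b=\varphi-b\varphi''+\kappa\varphi^{(4)},\qquad F_b=\frac{1+bu^2+\kappa u^4}{(1-iu)^{\beta+4}},\qquad g_b=g_0\,\frac{1+\kappa u^4}{1+bu^2+\kappa u^4}.$$
The ratios $\varphi''/\varphi$ and $\varphi^{(4)}/\varphi$ are polynomials in $1/x$ of degrees 2 and 4, the latter with positive leading coefficient. Hence $(\varphi^{(4)}-|\varphi''|)/\varphi$ is bounded below on $(0,\infty)$. For a small fixed $\kappa>0$, every $f_b$ is thus a density. The formula for $F_b$ shows that $f_b\in\mathcal F$ when $K$ is large.

The function $g_b-g_0=-bg_0u^2/(1+bu^2+\kappa u^4)$ and its first two derivatives are bounded by $Cb(1+|u|)^{-\alpha-2}$. By (P), $g_b$ defines an element of $\mathcal N(\alpha,K)$ for small $b$.

The product $F_bg_b$ does not depend on $b$, so the singletons carry no information about it. By Lemma 2, the divergence between $b$ and $0$ for $M$ pairs is at most $CMb^2$. Also $\|f_b-f_0\|^2=b^2\|\varphi''\|^2$. Take $b=\lambda M^{-1/2}$ and apply Assouad's lemma with one coordinate. □

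### 6.7. Proof of Theorem 4

The term in $N$ follows from the first construction of Section 6.6, with $a=\beta-1/2$. For the other term, put $R_0=\{1+(h^*)^2\}/2$ and
$$R_\omega=R_0+\lambda B_\omega,\qquad F_\omega=e^{2iu}(1-iu)^{-\beta}R_\omega,\qquad g_\omega=g_0R_0/R_\omega .$$
We have $1/4\le R_\omega\le2$ and $R_\omega(0)=1$, and the first two derivatives of $R_\omega$ are uniformly bounded. The required two-sided bounds on $|F_\omega|$ and $g_\omega$ follow. The product $F_\omega g_\omega$ does not depend on $\omega$.

*The target is a density.* The inverse transform of $F_\omega$ vanishes on $(-\infty,0)$ and satisfies
$$f_\omega(x+2)=\tfrac12\varphi_\beta(x)+\tfrac12(\varphi_\beta\star h\star h)(x)+\lambda\sum_j\omega_j(\varphi_\beta\star h_j)(x).$$
The sum vanishes for $x\le-1$. For $x\ge-1$, the middle term is at least $c\varphi_\beta(x+2)$, because $h\star h$ has positive mass on $[-2,-3/2]$. On the same range,
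$$|(\varphi_\beta\star h_j)(x)|\le Cm^{-\beta}\varphi_\beta(x+2).$$
For $x\le2$, this follows from Fourier inversion and (13). For $x>2$, it follows from $\lceil\beta\rceil$ integrations by parts in $\int h(y)\varphi_\beta(x-y)\cos(u_jy)dy$. The last term of $f_\omega(x+2)$ is thus at most $C\lambda m^{1-\beta}\varphi_\beta(x+2)$ in absolute value. Since $\beta\ge1$, we get $f_\omega\ge0$.

*The noise is a density.* Let $r=g_\omega-g_0=-\lambda g_0B_\omega/R_\omega$. Since $B_\omega(0)=0$, the function $r$ is $C^1$ with absolutely continuous derivative. By (13), $\int(|r|+|r''|)\le C\lambda m^{1-\alpha}$. As $\alpha\ge1$, (P) applies.

*Conclusion.* If $\omega$ and $\omega'$ differ only at $j$, then
$$F_\omega-F_{\omega'}=\pm\lambda e^{2iu}(1-iu)^{-\beta}b_j,\qquad g_\omega-g_{\omega'}=\mp\lambda\,\frac{g_0R_0b_j}{R_\omega R_{\omega'}}.$$
By Lemma 2 and (13), the divergence between the full samples is at most $CM\lambda^2m^{-2\alpha-2\min(\alpha,\beta)}$, whatever $n$. Take $m=\lceil M^{1/(2\alpha+2\min(\alpha,\beta))}\rceil$. By (14), we may take $\delta=c\lambda^2m^{-2\beta}$, and Assouad's lemma gives the bound $cm^{1-2\beta}$. □
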